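\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Xn}{\bm{X}^{\natural}}

\begin{document}

\title{Linear Convergence of Unrolled Networks for Massive Access via a Single Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unrolled thresholding networks can detect the active devices of a grant-free uplink and estimate their channels.
Shi, Choi, Shi and Zhou proved that such a network recovers a matrix with $s$ nonzero rows at a linear rate when $(2s-1)\tilde\mu<1$, where $\tilde\mu$ is the generalized mutual coherence of the preambles.
Their proof, like earlier proofs for sparse vectors, maintains a no-false-positive property from layer to layer and uses it to estimate the error.
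In this paper, we prove their theorem on the same range without that induction.
Specifically, we apply a rescaling of Juditsky and Nemirovski that gives every entry of the error propagation matrix the same bound.
One inequality then controls the linear part of a layer and one controls the thresholding, whatever the support of the input.
A separate short argument covers the original parameters and numerical constants, together with variable step sizes.
We also reduce the proof of the weight coupling theorem to a limit for a single row, under weaker hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

In grant-free massive access, a base station must find out which devices have transmitted and estimate their channels from one block of superposed preambles.
Few devices are active at a time, so this joint activity detection and channel estimation (JADCE) task amounts to recovering a matrix with few nonzero rows.
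The iterative shrinkage thresholding algorithm (ISTA) is a standard solver for such problems.
Gregor and LeCun \cite{gregor} turned its iterations into trainable layers, which gives learned ISTA (LISTA).

For sparse vectors, Chen \emph{et al.} \cite{chen} showed that the two weight matrices of a convergent LISTA must become coupled, and that the coupled network can converge linearly.
Liu \emph{et al.} \cite{liu} showed that one precomputed weight matrix is enough.
Shi \emph{et al.} \cite{shi} extended these results to group-sparse matrices.
Their main result \cite[Theorem~2]{shi} is linear convergence of the coupled network, up to the noise level.
The approach of \cite{chen,liu} is also followed in the block-sparse analysis of \cite{hauffen} and in the recent exposition \cite{melnyk}.

This approach begins with an induction showing that no layer outputs a nonzero row outside the true support.
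It then restricts the iteration to that support, isolates the diagonal terms, and derives a recursion for the worst-case error.
The restriction is what produces the factor $2s-1$ in the sparsity condition.
Our purpose is to obtain the same condition from a scalar rescaling of the weights, so that the analysis of a layer needs no information about the support of its input.

\subsection{Contributions}
We give new proofs of the three theorems of \cite{shi}, and keep their order.
No lemma of \cite{shi} or of any other reference is used.
\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:main}), with noise, on the whole range $(2s-1)\tilde\mu<1$.
The only induction hypothesis is the asserted error bound.
The proof needs no support induction, subgradient, supremum over signals, or optimal weight matrix, and the thresholds are explicit.
\item The statement of \cite[Theorem~2]{shi} leaves its two constants unspecified, but its proof gives values for them under particular parameters.
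Theorem~\ref{thm:exact} recovers these values for those parameters, and includes \cite[Theorem~3]{shi}.
It also lowers the prefactor from $s\beta$ to $\sqrt{s}\beta$.
\item We prove the weight coupling theorem (Theorem~\ref{thm:couple}) in a few lines, assuming only pointwise recovery of signals with one nonzero row.
\end{itemize}
The sources of the ideas are given in Section~\ref{sec:prior}.

\subsection{Organization and Notations}
Section~\ref{sec:sys} sets up the estimation problem and compares the known proofs.
Section~\ref{sec:net} recalls the networks and states the coupling theorem.
Section~\ref{sec:con} proves the main theorem, and Section~\ref{sec:end} closes the paper.
The other two theorems are proved in the appendices.

\subsubsection*{Notations}
The $i$-th row of a matrix $\bm A$ is $\bm A_i$, its $j$-th column is $\bm A[:,j]$, and its entries are $\bm A[i,j]$.
We write $\|\bm A\|_{2,1}=\sum_i\|\bm A_i\|_2$, $\|\bm A\|_{2,\infty}=\max_i\|\bm A_i\|_2$ and $\|\bm A\|_{\max}=\max_{i,j}|\bm A[i,j]|$.
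The Frobenius norm satisfies $\|\bm A\|_F\le\|\bm A\|_{2,1}$.
The number of nonzero rows is $\|\bm A\|_{2,0}$.
A superscript $k$ on a matrix, a threshold or a step size is a layer index.

\section{System Model and Problem Formulation}\label{sec:sys}

\subsection{System Model}
A base station with $M$ antennas serves $N$ devices, whose preambles have length $L$.
After real and imaginary parts are stacked as in \cite{shi}, the received block is
\begin{equation}\label{eq:model}
\bm Y=\bm S\Xn+\bm Z .
\end{equation}
Here $\bm S\in\R^{2L\times2N}$ is the preamble matrix, with unit columns, and $\bm Z\in\R^{2L\times M}$ is noise.
The nonzero rows of $\Xn\in\R^{2N\times M}$ hold the channels of the active devices.
We omit the tildes that mark these real matrices in \cite{shi}.

\subsection{Problem Formulation}
Fix an integer $s\ge1$ and numbers $\beta>0$ and $\sigma\ge0$.
Let $\mathcal X(\beta,s,\sigma)$ be the set of pairs $(\Xn,\bm Z)$ with
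\begin{equation*}
\|\Xn\|_{2,\infty}\le\beta,\qquad \|\Xn\|_{2,0}\le s,\qquad \|\bm Z\|_F\le\sigma .
\end{equation*}
The task is to estimate $\Xn$ from $\bm Y$ with one network for the whole set.
The quality of the preambles is measured as follows.

\begin{definition}\label{def:mu}
For $\mu\ge0$, a matrix $\bm W\in\R^{2L\times2N}$ is \emph{$\mu$-admissible} if $\bm W^T\bm S$ has unit diagonal and all its other entries have modulus at most $\mu$.
The generalized mutual coherence $\tilde\mu$ of $\bm S$ \cite{chen} is the infimum of the $\mu$ for which such a matrix exists.
\end{definition}

The nonlinearity of the networks is the shrinkage operator
\begin{equation*}
\eta_\theta(\bm u)=\max\Big\{0,\,1-\frac{\theta}{\|\bm u\|_2}\Big\}\bm u,\qquad \eta_\theta(\bm 0)=\bm 0,
\end{equation*}
where $\theta\ge0$.
It acts on a matrix row by row.
Directly from the formula,
\begin{equation}\label{eq:eta}
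\|\eta_\theta(\bm u)-\bm u\|_2\le\theta,\qquad
\eta_\theta(\bm u)=\bm 0\ \text{ if }\|\bm u\|_2\le\theta .
\end{equation}

\subsection{Prior Work}\label{sec:prior}
The shortest earlier argument we know for layers of this type is that of Jiao, Jin and Lu \cite[Theorem~2]{jiao}.
Zarka \emph{et al.} \cite[Theorem~3.1]{zarka} adapted it to general weights.
It concerns vectors and requires the stronger condition $2s\mu<1$.
Its induction has two parts, a support inclusion and an $\ell_\infty$ error bound, and the first is needed to propagate the second.
Table~\ref{tab:cmp} compares it with the proof in \cite{shi} and with ours.

\begin{table}[t]
\centering
\caption{What each proof carries from one layer to the next.}
\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Proof & Range & Inductive information\\
\midrule
\cite{chen,shi} & $(2s-1)\tilde\mu<1$ & support and worst-case error\\
\cite{jiao,zarka} & $2s\mu<1$ & support and error bound\\
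Theorem~\ref{thm:main} & $(2s-1)\tilde\mu<1$ & error bound\\
\bottomrule
\end{tabular}
\end{table}

Our proof of Theorem~\ref{thm:main} draws on work outside algorithm unrolling.
The rescaling by $1/(1+\mu)$ was used by Juditsky and Nemirovski \cite[Section~4.3]{jn1} in the study of $\ell_1$ minimization.
The scalar recursion behind \eqref{eq:key} is that of their non-Euclidean matching pursuit \cite[Section~7]{jn2} and of its block version \cite{jknp}.
That algorithm shrinks a correction and adds it to the current estimate, whereas the networks below shrink the updated estimate.
Lemma~\ref{lem:shrink} is a row-wise form of the classical bound for soft thresholding in bounded noise, see Donoho \cite{donoho}.
What we add is the observation that these pieces apply to the unrolled layer and remove the support induction at no cost in the sparsity range.

The proof of Theorem~\ref{thm:exact} adapts the induction of \cite{jiao,zarka} to rows, to step sizes and to the thresholds of \cite{shi}.
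The proof of Theorem~\ref{thm:couple} keeps the idea of \cite{chen,shi} of comparing a signal with its double.

\section{Unrolled Networks and Weight Coupling}\label{sec:net}
The three networks of \cite{shi} all start from $\bm X^0=\bm 0$.

\subsubsection{LISTA-GS}
The most general one has two weight matrices per layer, which we call $\bm P^k$ and $\bm Q^k$:
\begin{equation}\label{eq:gs}
\bm X^{k+1}=\eta_{\theta^k}\big(\bm P^k\bm Y+\bm Q^k\bm X^k\big).
\end{equation}
Exact recovery forces a relation between them.

\begin{theorem}[Weight coupling]\label{thm:couple}
Suppose that the sequence $\{\bm Q^k\}$ is bounded, and that \eqref{eq:gs} gives $\bm X^k\to\Xn$ for each $(\Xn,\bm 0)\in\mathcal X(\beta,1,0)$.
Then
\begin{equation*}
\theta^k\to0\qquad\text{and}\qquad \bm Q^k-(\bm I-\bm P^k\bm S)\to\bm 0 .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:couple}.
\end{proof}

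This contains \cite[Theorem~1]{shi}, which assumes in addition that $\{\bm P^k\}$ is bounded and that signals with several nonzero rows are recovered.

\subsubsection{LISTA-GSCP}
Imposing the limiting relation in every layer, with $\bm P^k=(\bm W^k)^T$, gives
\begin{equation}\label{eq:cp}
\bm X^{k+1}=\eta_{\theta^k}\big(\bm X^k+(\bm W^k)^T(\bm Y-\bm S\bm X^k)\big).
\end{equation}

\subsubsection{ALISTA-GS}
The third network is the case $\bm W^k=\gamma^k\bm W$ of \eqref{eq:cp}, with a fixed matrix $\bm W$ and scalar step sizes $\gamma^k$.

\section{Convergence Analysis}\label{sec:con}
We now state the main theorem of \cite{shi}.
The condition $(2s-1)\tilde\mu<1$ is the meaning that its original proof gives to the requirement that $s$ be small.

\begin{theorem}[Linear convergence of LISTA-GSCP]\label{thm:main}
Let $(2s-1)\tilde\mu<1$.
There are constants $c,C>0$, depending only on $\bm S$ and $s$, with the following property.
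For every $\beta$ and $\sigma$ there are parameters $\{\bm W^k,\theta^k\}_{k\ge0}$ such that the outputs of \eqref{eq:cp} satisfy
\begin{equation}\label{eq:main}
\|\bm X^k-\Xn\|_F\le\|\bm X^k-\Xn\|_{2,1}\le s\beta e^{-ck}+C\sigma
\end{equation}
for all $k\ge0$ and all $(\Xn,\bm Z)\in\mathcal X(\beta,s,\sigma)$.
\end{theorem}

The parameters must be chosen, since $\bm W^k=\bm 0$ gives $\bm X^k=\bm 0$ for all $k$.
This quantifier is explicit in \cite[Theorem~2]{chen}, and in \cite{shi} the choice is made in the proof.
We fix the parameters in Section~\ref{sec:par}, bound the effect of shrinkage in Section~\ref{sec:one}, and conclude in Section~\ref{sec:all}.

\subsection{Rescaled Parameters}\label{sec:par}
By Definition~\ref{def:mu}, we can fix $\mu>0$ with $(2s-1)\mu<1$ and a $\mu$-admissible matrix $\bm W$.
Put
\begin{equation*}
\bm V=\frac{\bm W}{1+\mu},\qquad \alpha=\frac{\mu}{1+\mu},\qquad \omega=\max_i\|\bm V[:,i]\|_2 .
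\end{equation*}
The diagonal entries of $\bm I-\bm V^T\bm S$ equal $\alpha$, and the others have modulus at most $\alpha$.
Moreover, $(2s-1)\mu<1$ says that $2s\mu<1+\mu$.
Thus
\begin{equation}\label{eq:flat}
\|\bm I-\bm V^T\bm S\|_{\max}\le\alpha,\qquad \rho:=2s\alpha<1 .
\end{equation}
Set $c=-\log\rho$ and $C=2s\omega/(1-\rho)$.
These constants are positive and depend only on $\bm S$ and $s$.
Let $b_k=s\beta\rho^k+C\sigma$ be the right-hand side of \eqref{eq:main}, and choose
\begin{equation}\label{eq:par}
\bm W^k=\bm V,\qquad \theta^k=\alpha b_k+\omega\sigma .
\end{equation}
Since $\rho C+2s\omega=C$, we have
\begin{equation}\label{eq:key}
2s\theta^k=\rho b_k+2s\omega\sigma=b_{k+1}.
\end{equation}

\subsection{Error Bound for One Shrinkage}\label{sec:one}
\begin{lemma}\label{lem:shrink}
If $\|\bm X\|_{2,0}\le s$ and $\|\bm R\|_{2,\infty}\le\theta$, then
\begin{equation*}
\|\eta_\theta(\bm X+\bm R)-\bm X\|_{2,1}\le2s\theta .
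\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:eta}, row $i$ contributes at most $\theta+\|\bm R_i\|_2\le2\theta$, and it contributes nothing if $\bm X_i=\bm 0$.
\end{proof}

\subsection{Error Bound for All Layers}\label{sec:all}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm E^k=\bm X^k-\Xn$.
We have $\|\bm E^0\|_{2,1}\le s\beta\le b_0$.
Suppose that $\|\bm E^k\|_{2,1}\le b_k$.
By \eqref{eq:model} and \eqref{eq:cp}, $\bm X^{k+1}=\eta_{\theta^k}(\Xn+\bm R)$, where
\begin{equation*}
\bm R=(\bm I-\bm V^T\bm S)\bm E^k+\bm V^T\bm Z .
\end{equation*}
By \eqref{eq:flat}, the triangle inequality and the Cauchy--Schwarz inequality,
\begin{equation*}
\|\bm R\|_{2,\infty}\le\alpha\|\bm E^k\|_{2,1}+\omega\|\bm Z\|_F\le\theta^k .
\end{equation*}
Lemma~\ref{lem:shrink} and \eqref{eq:key} give $\|\bm E^{k+1}\|_{2,1}\le2s\theta^k=b_{k+1}$.
\end{proof}

The network \eqref{eq:par} is an ALISTA-GS network with constant step size $1/(1+\mu)$, so the theorem holds for that structure too.

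\begin{remark}
The support of $\bm X^k$ was never used.
Hence the proof allows any starting point with $\|\bm E^0\|_{2,1}\le b_0$.
It also extends to signals that are only nearly sparse.
Indeed, $\eta_\theta(\bm u)$ is the projection of $\bm 0$ onto the closed ball of radius $\theta$ about $\bm u$.
This projection is nonexpansive and fixes each point $\bm x$ of the ball, so
\begin{equation*}
\|\eta_\theta(\bm u)-\bm x\|_2\le\min\{2\theta,\|\bm x\|_2\}.
\end{equation*}
If the norms of the rows of $\Xn$ other than the $s$ largest sum to at most $\delta$, the bound of Lemma~\ref{lem:shrink} becomes $2s\theta+\delta$.
The same proof then works with $\delta/(1-\rho)$ added to every $b_k$.
\end{remark}

\begin{remark}\label{rem:sharp}
The range in Theorem~\ref{thm:main} cannot be extended to $(2s-1)\tilde\mu=1$.
Take as preambles the $2s$ unit vertices of a regular simplex centered at the origin of $\R^{2s-1}$.
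Their inner products equal $-1/(2s-1)$, so $\bm S$ itself is $1/(2s-1)$-admissible.
They sum to zero, which forces $1\le(2s-1)\mu$ for every $\mu$-admissible matrix.
Thus $(2s-1)\tilde\mu=1$.
Placing a row $\bm v$ on $s$ of the vertices gives the same observation as placing $-\bm v$ on the other $s$.
No method recovers both signals.
\end{remark}

\subsection{Original Parameters and Variable Step Sizes}\label{sec:exact}
Write $q=(2s-1)\mu$.
The contraction factor obtained above is $\rho=(q+\mu)/(1+\mu)$.
It is larger than the factor $q$ that the proof in \cite{shi} obtains with unscaled weights.
To recover that value, and to allow all the step sizes in \cite[Theorem~3]{shi}, we do use the support.
One induction on the row errors treats both networks at once, in the form
\begin{equation}\label{eq:gen}
\bm X^{k+1}=\eta_{\theta^k}\big(\bm X^k+\gamma^k(\bm W^k)^T(\bm Y-\bm S\bm X^k)\big).
\end{equation}
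Let $\Delta_k$ be the supremum of $\|\bm X^k-\Xn\|_{2,1}$ over $\mathcal X(\beta,s,\sigma)$.
It is determined by the parameters of layers $0,\dots,k-1$.

\begin{theorem}[Row-wise error bound]\label{thm:exact}
In \eqref{eq:gen}, let each $\bm W^k$ be $\mu$-admissible with columns of norm at most $C_W$.
Let $\gamma^k>0$ and $\theta^k=\gamma^k(\mu\Delta_k+C_W\sigma)$.
Define $q_k=\gamma^kq+|1-\gamma^k|$ and
\begin{equation*}
d_0=\beta,\qquad d_{k+1}=q_kd_k+2\gamma^kC_W\sigma .
\end{equation*}
Then, for all $k\ge0$ and all $(\Xn,\bm Z)\in\mathcal X(\beta,s,\sigma)$,
\begin{equation}\label{eq:rows}
\|\bm X^k_i-\Xn_i\|_2\le
\begin{cases}
d_k,&\Xn_i\ne\bm 0,\\
0,&\Xn_i=\bm 0 .
\end{cases}
\end{equation}
In particular, $\|\bm X^k-\Xn\|_F\le\sqrt s\,d_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The ``good'' parameters of \cite[Definitions~2 and~3]{shi} meet these hypotheses with $\mu=\tilde\mu$ and $C_W=\max_k\|\bm W^k\|_{2,1}$, a number that bounds every column norm.
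For LISTA-GSCP they have $\gamma^k=1$.
For ALISTA-GS they have $\bm W^k=\bm W$ and $\sigma=0$.

\begin{corollary}\label{cor:exact}
In Theorem~\ref{thm:exact}, assume that $q<1$.
\begin{itemize}
\item[(i)] If $\gamma^k=1$ for all $k$, then
\begin{equation*}
\|\bm X^k-\Xn\|_F\le\sqrt s\,\beta q^k+\frac{2\sqrt s\,C_W}{1-q}\,\sigma .
\end{equation*}
\item[(ii)] If $\sigma=0$, then
\begin{equation*}
\|\bm X^{k+1}-\Xn\|_F\le\sqrt s\,\beta\prod_{\tau=0}^kq_\tau ,
\end{equation*}
and $q_\tau<1$ whenever $0<\gamma^\tau<2/(1+q)$.
\end{itemize}
\end{corollary}
\begin{proof}
Both bounds follow by solving the recursion for $d_k$.
For the last claim, note that $q_\tau$ is the larger of $1-\gamma^\tau(1-q)$ and $\gamma^\tau(1+q)-1$.
\end{proof}

Since $\sqrt s\le s$ and $2\sqrt s\le s+1$, part (i) implies \cite[Theorem~2]{shi} for the original parameters, with the original constants $c=-\log q$ and $C=(s+1)C_W/(1-q)$.
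Part (ii) implies \cite[Theorem~3]{shi}, whose exponents are $-\log q_\tau$.
That theorem is printed with the endpoint $q=1$ included, although its proof uses $q<1$.
At the endpoint the error bound in (ii) still holds, but the exponents are not positive, as Remark~\ref{rem:sharp} requires.

\section{Conclusions}\label{sec:end}
We proved the linear convergence of unrolled group-sparse recovery from two inequalities.
The linear part of a layer turns an error of total size $b$ into a perturbation of at most $\alpha b+\omega\sigma$ per row.
Shrinkage at that level leaves a total error at most $2s$ times as large.
After rescaling, the contraction condition $2s\alpha<1$ is exactly $(2s-1)\mu<1$.
We also gave short proofs of the bounds for the original parameters and of weight coupling.
As in \cite{shi}, the convergence results concern specified parameters, and do not assert that training finds them.

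\appendices

\section{Proof of Theorem~\ref{thm:couple}}\label{app:couple}
\begin{proof}
Put $\bm A^k=\bm P^k\bm S+\bm Q^k$.
Fix an index $j$ and $t\in(0,\beta]$.
Let $\Xn$ have row $j$ of norm $t$ and all other rows zero.
Since $\{\bm Q^k\}$ is bounded and $\bm X^k\to\Xn$, the argument of the shrinkage operator in \eqref{eq:gs} is
\begin{equation}\label{eq:U}
\bm U^k=\bm A^k\Xn+\bm Q^k(\bm X^k-\Xn)=\bm A^k\Xn+o(1).
\end{equation}

(1) For large $k$ the row $\bm X_j^{k+1}$ is nonzero, so
$\|\bm U^k_j\|_2=\theta^k+\|\bm X^{k+1}_j\|_2=\theta^k+t+o(1)$.
By \eqref{eq:U}, the same norm is $t|\bm A^k[j,j]|+o(1)$.
Hence $ta_k-\theta^k\to0$, where $a_k=|\bm A^k[j,j]|-1$ does not depend on $t$.
Taking $t=\beta$ and $t=\beta/2$ gives
\begin{equation*}
\theta^k=(\beta a_k-\theta^k)-2\big(\tfrac{\beta}{2}a_k-\theta^k\big)\to0 .
\end{equation*}

(2) By \eqref{eq:eta}, $\|\bm U^k-\bm X^{k+1}\|_{2,\infty}\le\theta^k\to0$, so $\bm U^k\to\Xn$.
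Now \eqref{eq:U} yields
\begin{equation*}
t\,\|(\bm A^k-\bm I)[:,j]\|_2=\|(\bm A^k-\bm I)\Xn\|_F\to0 .
\end{equation*}
As $j$ was arbitrary, $\bm A^k\to\bm I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
The bound \eqref{eq:rows} holds for $k=0$.
Assume it at layer $k$ for all pairs in $\mathcal X(\beta,s,\sigma)$, so that $\Delta_k\le sd_k$.
Fix a pair, and write $\gamma=\gamma^k$ and $\bm E=\bm X^k-\Xn$.
Then $\bm X^{k+1}=\eta_{\theta^k}(\Xn+\bm R)$ with
$\bm R=(\bm I-\gamma(\bm W^k)^T\bm S)\bm E+\gamma(\bm W^k)^T\bm Z$, and
\begin{equation*}
\|\bm R_i\|_2\le|1-\gamma|\,\|\bm E_i\|_2+\gamma\mu\sum_{j\ne i}\|\bm E_j\|_2+\gamma C_W\sigma .
\end{equation*}
If $\Xn_i=\bm 0$, then $\bm E_i=\bm 0$.
Thus $\|\bm R_i\|_2\le\theta^k$ and $\bm X^{k+1}_i=\bm 0$.
Otherwise the sum has at most $s-1$ nonzero terms, each at most $d_k$.
Using \eqref{eq:eta} and $\theta^k\le\gamma(\mu sd_k+C_W\sigma)$, we get
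\begin{align*}
\|\bm X^{k+1}_i-\Xn_i\|_2&\le\theta^k+\|\bm R_i\|_2\\
&\le\big(\gamma(2s-1)\mu+|1-\gamma|\big)d_k+2\gamma C_W\sigma\\
&=d_{k+1}.\qedhere
\end{align*}
\end{proof}

\end{document}
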